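\documentclass[a4paper,DIV=11,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}_{\mathrm{c}}}
\newcommand{\leqst}{\preccurlyeq_{\mathrm{st}}}
\newcommand{\leqtail}{\preccurlyeq_{\mathrm{tail}}}
\newcommand{\smallmat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Which Stochastic Orders Satisfy the Minimax Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Saddle Points and Values of Finite Zero-Sum Distribution-Valued Games}

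\begin{document}
\maketitle

\begin{abstract}
In a \emph{distribution-valued game} the payoffs are probability distributions, ranked by a stochastic order. Bürgin showed that the \emph{tail order}, for which the model was designed, can leave a zero-sum game without an equilibrium, and he proposed to examine other orders.

This paper determines all preorders on a convex set of payoffs for which every finite two-player zero-sum game has a saddle point in mixed strategies. It also determines all real functionals for which every such game has a value. No continuity, monotonicity or measurability is assumed. In both cases the property holds for all games as soon as it holds for all $2\times2$ games. Betweenness, which is the known answer for continuous functionals, turns out to be neither necessary nor sufficient for saddle points.

Two applications follow. We list the monotone, translation-equivariant risk measures on compactly supported distributions that have either property. On a fixed finite support, we find all coarsenings of the tail order that guarantee saddle points. One of them compares the worst possible loss first and then its probability, rounded up to a grid.
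\end{abstract}

\section{Introduction}

In a zero-sum game two players choose strategies independently and have opposite preferences about the result. If there are finitely many strategies and results are rated by an expected value, von Neumann's minimax theorem \cite{vN28} provides a pair of mixed strategies from which neither player wants to deviate. Such a pair is called a \emph{saddle point}.

In risk management an expected loss is often too coarse a summary. Rass \cite{Ras15} therefore proposed games between an attacker and a defender whose payoffs are entire loss distributions, compared by an order that gives priority to the largest losses. Bürgin \cite{Bur21} formalized the model for arbitrary preorders and showed that under this \emph{tail order} saddle points need not exist. His conclusion identifies the choice of the order as the critical point of the model. This raises the question of which orders are available at all, if the minimax theorem is to remain true. The orders of interest here, such as worst-case, quantile and lexicographic comparisons, are discontinuous, so an answer must do without continuity.

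We answer this question for finite two-player zero-sum games. There are four main results.

\begin{enumerate}
\item \emph{Saddle points} (Theorem \ref{thm:saddle}). A preorder on a convex set guarantees saddle points exactly if it is total, every segment has a greatest and a least element, and every lower set or its complement has the form $E\cup\{\ell\le0\}$. Here $E$ is a union of faces and $\ell$ is affine with values in $(-\infty,\infty]$. If a preorder fails, it already fails in a $2\times2$ game.
\item \emph{Values} (Theorem \ref{thm:value}). The real functionals with $\sup\inf=\inf\sup$ in every game have a similar description, in which one further configuration occurs. Again $2\times2$ games decide the matter.
\item \emph{Risk measures} (Theorem \ref{thm:risk}). Among the normalized, monotone, translation-equivariant functionals on compactly supported distributions, saddle points are guaranteed exactly by the maximal loss, the minimal loss, and an explicit family of shortfall risk measures. Value-at-risk guarantees a value but not a saddle point.
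\item \emph{The tail order} (Theorem \ref{thm:tail}). On a fixed finite support, a coarsening of the tail order that guarantees saddle points can retain only the worst possible loss and its probability. At intermediate loss levels this probability must in effect be rounded upwards. These conditions are also sufficient.
\end{enumerate}

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:small} extracts geometric information from $2\times2$ games. Sections \ref{sec:saddle} to \ref{sec:tail} prove the four results in turn.

\subsubsection*{Related Work}

The closest result is due to Whitmeyer \cite[Theorem 7.1]{Whi26}. It states that a continuous functional on finitely supported distributions satisfies the minimax equality in all finite games if and only if it satisfies \emph{weak betweenness}: each mixture is ranked weakly between its two components (cf.\ \cite{Dek86}). Sufficiency in that setting also follows from Sion's theorem \cite{Sio58}. Our Lemma \ref{lem:monotone} extends the necessity part to arbitrary functionals, but only on open segments. The rest of the classification concerns discontinuities, and Example \ref{ex:betweenness} shows that they change the answer in both directions.

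Fishburn \cite{Fis71} observed that equilibria can fail to exist for non-Archimedean utilities, and Crawford \cite{Cra90} studied equilibrium without the independence axiom. For the tail order, non-existence is treated in \cite{Bur21,BEW21}. The paper \cite{RKS21} responds by changing the equilibrium concept, whereas we keep the concept and vary the order.

Several of our tools have precedents. Forcing a vector payoff into a set goes back to Blackwell \cite{Bla56}, who solved the problem for convex sets under repeated play. Theorem \ref{thm:determined} concerns a single play and arbitrary sets. Passing from win-lose games to equilibria is an established method, see Le Roux \cite{LeR12}. The test game in Lemma \ref{lem:test} resembles the examples without optimal strategies in the theory of recursive games \cite{Eve57}. Shapley's criterion on $2\times2$ submatrices \cite{Sha64} is a different statement from ours, since it concerns pure saddle points of one real matrix.

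Shortfall risk measures appear in \cite{FS02}. They were characterized by convexity properties under mixtures by Weber \cite{Web06}, under regularity hypotheses, and by Delbaen, Bellini, Bignozzi and Ziegel \cite{DBBZ16} within the convex risk measures. Theorem \ref{thm:risk} assumes neither regularity nor convexity.

\section{Mathematical Preliminaries: Convex Sets and Games}\label{sec:prelim}

Throughout, $A$ is a non-empty convex subset of a real vector space. The main example is the set of Borel probability measures on $\R$. We write $[P,Q]$, $(P,Q)$ and $(P,Q]$ for the sets of points $(1-t)P+tQ$ with $t$ in $[0,1]$, $(0,1)$ and $(0,1]$.

A \emph{polytope} is the convex hull of a finite non-empty set and carries its Euclidean topology. The relative interior $\ri K$ of a polytope $K$ consists of the strictly positive convex combinations of its generators. In particular, $(P,Q]\subseteq\ri K$ for $P\in K$ and $Q\in\ri K$.

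A set $E\subseteq A$ is \emph{extreme} if it contains $[P,Q]$ whenever $P,Q\in A$ and $(P,Q)$ meets $E$. A \emph{face} is a convex extreme set. The smallest face containing $P$ consists of all $Q\in A$ with $P\in(Q,Q')$ for some $Q'\in A$. Thus the extreme sets are the unions of faces. A function $\ell:A\to(-\infty,\infty]$ is \emph{affine} if $\ell((1-t)P+tQ)=(1-t)\ell(P)+t\ell(Q)$ for $0<t<1$.

\begin{defn}
A set $D\subseteq A$ is \emph{standard} if $D=E\cup\{\ell\le0\}$ for an extreme set $E$ and an affine function $\ell:A\to(-\infty,\infty]$. Either part may be empty.
\end{defn}

A standard set need not be convex, but its complement always is. For distributions on a finite set, membership in $E$ says that the support belongs to a given family of sets closed under taking subsets. The function $\ell$ is then an expected loss, where some outcomes may have infinite loss.

A \emph{matrix game} is a finite matrix $G=(G_{ij})$ with entries in $A$. Player 1 chooses a mixed strategy $x$ on the rows and player 2 a mixed strategy $y$ on the columns. The outcome is $G(x,y)=\sum_{i,j}x_iy_jG_{ij}$. In a $2\times2$ game we identify $x,y\in[0,1]$ with the weights of the second row and column. Player 1 prefers greater outcomes and player 2 smaller ones, so for loss distributions player 2 is the defender.

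\begin{defn}
Let $\preccurlyeq$ be a preorder on $A$. A \emph{saddle point} of $G$ is a pair $(x^*,y^*)$ with
\[
G(x,y^*)\preccurlyeq G(x^*,y^*)\preccurlyeq G(x^*,y)\qquad\text{for all }x,y.
\]
The preorder has the \emph{saddle-point property} if every matrix game has a saddle point.

A function $V:A\to\R$ \emph{has a value} in $G$ if the lower value $\sup_x\inf_yV(G(x,y))$ equals the upper value $\inf_y\sup_xV(G(x,y))$. It has the \emph{value property} if this holds in every matrix game.
\end{defn}

Saddle points are the Nash equilibria of zero-sum games in the sense of \cite[Section 4.1]{Bur21}. A \emph{lower set} of $\preccurlyeq$ contains with each $P$ all $Q\preccurlyeq P$. Its complement is an \emph{upper set}.

A player \emph{forces} a set if he has a mixed strategy for which all outcomes lie in that set. A strategy is \emph{fully mixed} if all its weights are positive.

\begin{lemma}\label{lem:mixed}
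If one player cannot force the extreme set $E$, then a fully mixed strategy of the other player never yields an outcome in $E$.
\end{lemma}
\begin{proof}
Suppose that $x$ is fully mixed and $G(x,y)\in E$. For every strategy $x'$ there is a strategy $x''$ with $x\in(x',x'')$. Hence $G(x',y)\in E$, so $y$ forces $E$. The other case is symmetric.
\end{proof}

\section{Necessary Conditions from \texorpdfstring{$2\times2$}{2x2} Games}\label{sec:small}

In this section, $V:A\to\R$ has a value in every $2\times2$ game. Transposing the games shows that the same holds for $-V$, so each lemma applies to $-V$ as well.

\begin{lemma}\label{lem:monotone}
$V$ is monotone on every open segment $(P,Q)$ with $P,Q\in A$.
\end{lemma}
\begin{proof}
Identify $[P,Q]$ with $[0,1]$. Suppose that $0<p<r<q<1$ and $V(r)<c<\min(V(p),V(q))$. Let $J$ be the largest interval containing $r$ on which $V<c$. Its endpoints satisfy $0<\alpha\le\beta<1$.

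For $s\in J$ consider the game $\smallmat{0&s\\s&1}$. Against any $x$, player 2 can produce the outcome $s$, so the value is at most $V(s)<c$. Hence some $y$ forces $\{V<c\}$. The outcomes against $y$ form the interval $[ys,\,s+y(1-s)]$. It contains $s$ and therefore lies in $J$. This gives
\[
1=y+(1-y)\ge\frac{\alpha}{s}+\frac{1-\beta}{1-s},
\]
which is false for $s$ equal or close to $\alpha$.

Thus $V$ is quasiconcave on $(0,1)$. So is $-V$, and hence $V$ is monotone there.
\end{proof}

In particular, $V$ has a limit in $[-\infty,\infty]$ at $P$ along $(P,Q)$. This limit may differ from $V(P)$. The next lemma is our tool for controlling such discontinuities.

\begin{lemma}\label{lem:test}
Let $R,S,H,L\in A$ and $t\in[0,1)$, and put
\[
T=\{(1-x)R+xS\mid 0\le x\le t\}\cup\{(1-x)H+xL\mid t<x\le1\}.
\]
Then
\begin{equation}\label{eq:test}
\sup_TV\ \ge\inf_{\{S\}\cup(R,H]}V .
\end{equation}
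In particular, taking $t=0$ and $S=H$,
\begin{equation}\label{eq:twojumps}
\sup_{\{R\}\cup(H,L]}V\ \ge\ \inf_{(R,H]}V .
\end{equation}
\end{lemma}
\begin{proof}
Consider the game $\smallmat{R&H\\S&L}$. Against every $x$, one of the columns gives an outcome in $T$. So the lower value is at most the left side of \eqref{eq:test}. Against $y=0$ the second row gives $S$, and against $y>0$ the first row gives a point of $(R,H]$. So the upper value is at least the right side.
\end{proof}

Inside a polytope, each level of $V$ is described by a hyperplane. A boundary point can lie on the wrong side of it only if its whole face behaves as it does.

\begin{lemma}\label{lem:hyperplane}
Let $K\subseteq A$ be a polytope such that $\ri K$ meets both $\{V<c\}$ and $\{V\ge c\}$. Then there is a real affine function $\ell$ on $K$, taking both signs on $\ri K$, with the following properties.
\begin{enumerate}[label=(\alph*)]
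\item On $\ri K$, $\ell<0$ implies $V<c$, and $\ell>0$ implies $V\ge c$.
\item If $R\in K$, $V(R)<c$ and $\ell(R)>0$, then $V<c$ on the smallest face of $K$ containing $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every closed segment in $\ri K$ lies in an open segment, so $V$ is monotone on it. Hence $\{V<c\}$ and $\{V\ge c\}$ partition $\ri K$ into two non-empty convex sets. A non-constant affine function separating them satisfies (a), and it takes both signs because $\ri K$ is relatively open.

For (b), suppose that the face contains a point $S$ with $V(S)\ge c$. Then $R\in(S',S)$ for some $S'\in K$. We may assume that $\sup V<c$ on $[R,(1-t)R+tS]$ for some $t\in(0,1)$. Indeed, this is automatic if $V$ is non-increasing from $S'$ to $S$. If $V$ is non-decreasing, we move $R$ slightly towards $S'$, keeping $\ell(R)>0$.

Choose $L\in\ri K$ with $\ell(L)<0$. Choose $H\in\ri K$ with $\ell(H)>0$ so small that $\ell((1-t)H+tL)<0$. On the closed segment from $(1-t)H+tL$ to $L$, the function $V$ is monotone and smaller than $c$. Hence $\sup_TV<c$ in Lemma \ref{lem:test}. On the other hand $V(S)\ge c$, and $V\ge c$ on $(R,H]$ by (a). This contradicts \eqref{eq:test}.
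\end{proof}

\section{Existence of Saddle Points}\label{sec:saddle}

\subsection{Determined Sets}

We begin with preferences that only distinguish winning from losing. A set $U\subseteq A$ is \emph{determined in $G$} if player 1 forces $U$ or player 2 forces $A\setminus U$. Equivalently, the indicator function of $U$ has a value in $G$. The set is \emph{determined} if it is determined in every matrix game. By transposition, the complement of a determined set is determined, and the same holds if only $2\times2$ games are considered.

We call $P\in U$ a \emph{jump point of $U$} if $(P,Q]\subseteq A\setminus U$ for some $Q\in A$.

\begin{thm}\label{thm:determined}
For $U\subseteq A$ and $D=A\setminus U$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $U$ is determined.
\item $U$ is determined in every $2\times2$ game.
\item $U$ or $D$ is standard.
\end{enumerate}
In this case at least one of the two sets has no jump points, and if $U$ has none, then $D$ is standard.
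\end{thm}
\begin{proof}
(iii)$\Rightarrow$(i). By symmetry let $D=E\cup\{\ell\le0\}$. Suppose that player 2 cannot force $D$ in $G$. Let $J$ be the set of columns on all of whose entries $\ell$ is finite. If $J\ne\emptyset$, the real matrix game $(\ell(G_{ij}))_{j\in J}$ has positive value, since otherwise player 2 would force $\{\ell\le0\}$. So in any case there is a fully mixed $x$ that gives $\ell>0$ against all columns in $J$. Against the other columns it gives $\ell=\infty$. By Lemma \ref{lem:mixed} it also avoids $E$, so it forces $U$.

The implication (i)$\Rightarrow$(ii) is trivial. Now assume (ii). We apply Section \ref{sec:small} to the indicator function $V$ of $U$, with $c=\frac12$.

\emph{Step 1: One of the two sets has no jump points.} Call a point \emph{unstable} if it is a jump point of $U$ or of $D$. We claim that $V$ cannot be constant on the open segment between two unstable points with different values of $V$. Otherwise, name the two points $R$ and $H$ in such a way that $V$ is constant on $(R,H]$. As $H$ is unstable, $V=V(R)$ on some $(H,L]$. This contradicts \eqref{eq:twojumps} for $V$ or for $-V$.

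Now let $P\in D$ and $Q\in U$ both be unstable. By the claim and Lemma \ref{lem:monotone}, there is $M\in(P,Q)$ such that $V$ takes different constant values on $(P,M)$ and $(M,Q)$. Then $M$ is unstable, and one of the pairs $P,M$ and $M,Q$ contradicts the claim.

By symmetry we may assume that $U$ has no jump points, and it remains to show that $D$ is standard. By Lemma \ref{lem:monotone}, every segment issuing from a point of $U$ has an initial piece in $U$.

\emph{Step 2: Split polytopes.} Call a polytope $K\subseteq A$ \emph{split} if $\ri K$ meets both $U$ and $D$, and let $\ell_K$ be the function from Lemma \ref{lem:hyperplane}. Fix $N\in\ri K$ with $\ell_K(N)<0$. If $P\in K$ and $\ell_K(P)\le0$, then $(P,N]\subseteq D$, and hence $P\in D$. Thus
\begin{equation}\label{eq:split}
\{\ell_K\le0\}\subseteq D,\qquad U\cap\ri K=\{\ell_K>0\}\cap\ri K .
\end{equation}

Let $K_1\subseteq K$ both be split, and let $R\in\ri K_1$ be a zero of $\ell_{K_1}$. Then $R\in D$. The smallest face of $K$ containing $R$ includes $K_1$ and therefore meets $U$. So $\ell_K(R)\le0$ by Lemma \ref{lem:hyperplane}(b). But $R$ is a limit of points of $U\cap K_1$, where $\ell_K>0$. Hence $\ell_K(R)=0$. These points $R$ span the zero hyperplane of $\ell_{K_1}$ in the affine hull of $K_1$. It follows that $\ell_K$ restricts to a positive multiple of $\ell_{K_1}$.

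\emph{Step 3: If $K_1$ and $K_2$ are split, so is $K=\conv(K_1\cup K_2)$.} Form a $2\times2$ game whose columns lie in $\ri K_1$ and $\ri K_2$, such that $\ell_{K_1}(G(x,0))$ has the sign of $x-\frac12$ and $\ell_{K_2}(G(x,1))$ has the sign of $\frac12-x$. Against each $x$, one of the columns gives an outcome in $D$. So player 1 cannot force $U$, and some $y$ forces $D$. Since $G(1,0)$ and $G(0,1)$ lie in $U$, we have $0<y<1$. The outcomes against $y$ therefore lie in $D\cap\ri K$. Finally, $\ri K$ meets $U$, because $K$ does and $U$ has no jump points.

\emph{Step 4: Gluing.} Let $F$ be the union of all split polytopes. It is convex by Step 3. If $(P,Q)$ meets a split polytope $K$, then $\ri K\subseteq\ri\conv(K\cup\{P,Q\})$, so the larger polytope is split too. Thus $F$ is a face of $A$.

If $F\ne\emptyset$, fix a split polytope $K_0$, and scale $\ell_K$ for each split $K\supseteq K_0$ so that it extends $\ell_{K_0}$. By Steps 2 and 3 these functions fit together to a real affine function $\ell$ on $F$. Put $\ell=\infty$ outside $F$. Since $F$ is a face, $\ell$ is affine on $A$. By \eqref{eq:split}, $\{\ell\le0\}\subseteq D$.

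Let $E$ be the union of all faces of $A$ contained in $D$, and let $P\in D\setminus E$. The smallest face containing $P$ meets $U$, so $P\in(Q,Q')$ for some $Q\in U$ and $Q'\in A$. The segment $[Q,Q']$ is split, and \eqref{eq:split} gives $\ell(P)\le0$. Hence $D=E\cup\{\ell\le0\}$.
\end{proof}

\subsection{Orders with the Saddle-Point Property}

\begin{thm}\label{thm:saddle}
For a preorder $\preccurlyeq$ on a convex set $A$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every matrix game with payoffs in $A$ has a saddle point.
\item Every $2\times2$ game with payoffs in $A$ has a saddle point.
\item The preorder is total, every closed segment has a greatest and a least element, and for every lower set $D$, one of $D$ and $A\setminus D$ is standard.
\end{enumerate}
\end{thm}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Let $U$ be an upper set and $(x^*,y^*)$ a saddle point. If $G(x^*,y^*)\in U$, then $x^*$ forces $U$. Otherwise $y^*$ forces $A\setminus U$. So the condition on lower sets follows from Theorem \ref{thm:determined}. The game $\smallmat{P&P\\Q&Q}$ and its transpose show that $[P,Q]$ has a greatest element $M$ and a least element $N$.

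Suppose that $P$ and $Q$ are incomparable. Exchanging their names if necessary, the points lie on the segment in the order $P,N,M,Q$. The upper set $U=\{R\mid R\succcurlyeq P\}$ contains $P$ and $M$. It does not contain $Q$, and it does not contain $N$ because $N\preccurlyeq Q$. So neither $U$ nor its complement is convex. This is impossible, as one of them is the complement of a standard set.

(iii)$\Rightarrow$(i). We first show that every polytope $K\subseteq A$ has a greatest element. Fix $C\in\ri K$. Let $M$ be a greatest element of the union of the finitely many segments from $C$ to the vertices. Suppose that the upper set $U=\{R\mid R\succ M\}$ meets $K$.
\begin{itemize}
\item If $U=E\cup\{\ell\le0\}$, then whichever of the two parts meets $K$ contains a vertex.
\item If $U=\{\ell>0\}\setminus E$, then $\ell(P)>0$ for some vertex $P$. Moreover, $E$ misses $\ri K$, since otherwise $K\subseteq E$. So $U$ contains the points of $(P,C]$ close to $P$.
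\end{itemize}
Both cases contradict the choice of $M$. Condition (iii) is invariant under reversing the order, so $K$ also has a least element.

Now fix a game $G$. All upper sets are determined by Theorem \ref{thm:determined}. Let $W$ be the intersection of all upper sets that player 1 can force. Suppose that some $y$ forces $A\setminus W$, and let $M$ be a greatest outcome against $y$. Every upper set that player 1 can force contains an outcome against $y$, and hence contains $M$. So $M\in W$, a contradiction. Therefore some $x^*$ forces $W$.

Let $N$ be a least outcome of $x^*$. As $N\in W$, player 1 cannot force $\{R\mid R\succ N\}$. So some $y^*$ forces the complement of this set. We obtain $G(x,y^*)\preccurlyeq N\preccurlyeq G(x^*,y)$ for all $x,y$, and thus $(x^*,y^*)$ is a saddle point.
\end{proof}

\section{Existence of Values}\label{sec:value}

A functional may have a value although optimal strategies do not exist. One might expect that its level sets are then at least separated by determined sets. This is not always so.

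\begin{ex}\label{ex:both}
On $A=[0,1]$ let $V(t)=1-t$ for $0<t<1$, with $V(0)=0$ and $V(1)=1$. A row of ones gives the value $1$, and a column of zeros gives the value $0$. In any other game each player can avoid his unfavorable endpoint by mixing slightly, and the value is that of the affine function $1-t$. So $V$ has the value property. But for $0<a<b<1$, no determined set separates $\{V\le a\}$ from $\{V\ge b\}$, because neither it nor its complement could be convex.
\end{ex}

The reason is that $V$ jumps in both directions. We say that a pair $P,P'\in A$ \emph{crosses} the level $c$ \emph{upwards} if $V(P)<c<\inf_{(P,P']}V$. A pair $Q,Q'$ crosses it \emph{downwards} if $V(Q)>c>\sup_{(Q,Q']}V$. The next two lemmas treat one-sided and two-sided crossings. In both, $V$ is assumed to have a value in every $2\times2$ game, and $I$ is a non-empty open interval.

\begin{lemma}\label{lem:onesided}
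If no level in $I$ is crossed downwards, then $\{V\le c\}$ is standard for all $c\in I$.
\end{lemma}
\begin{proof}
Let $c\in I$ and $V(P)>c$. The limit of $V$ at $P$ along any segment exceeds $c$, since otherwise levels slightly above $c$ would be crossed downwards. So $\{V>c\}$ contains an initial piece of every segment issuing from one of its points, and by Lemma \ref{lem:monotone} it is convex. For a polytope $K\ni P$ it therefore contains $P+\varepsilon(K-P)$ for some $\varepsilon>0$, which is a neighborhood of $P$ in $K$. Thus $\{V\le c\}$ is closed in every polytope.

Consider a $2\times2$ game. If its value exceeds $c$, player 1 forces $\{V>c\}$. Otherwise, for each $c'>c$ in $I$, the strategies of player 2 that force $\{V\le c'\}$ form a non-empty compact set. These sets are nested, and a strategy in their intersection forces $\{V\le c\}$. Theorem \ref{thm:determined} now applies, and $\{V>c\}$ has no jump points.
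\end{proof}

\begin{lemma}\label{lem:twosided}
Suppose that the polytope $K\subseteq A$ contains a pair $P,P'$ crossing all levels of $I$ upwards and a pair $Q,Q'$ crossing all of them downwards. For $c\in I$, let $K_c^-$ and $K_c^+$ be the closures of $\{V<c\}\cap\ri K$ and $\{V>c\}\cap\ri K$.
\begin{enumerate}[label=(\alph*)]
\item There are real affine functions on $K$ with $K_c^-=\{\ell_c\le0\}$ and $K_c^+=\{\ell_c'\ge0\}$.
\item If $R\in K\setminus K_c^-$ and $V(R)<c$, then $V<c$ on the smallest face of $K$ containing $R$. The same holds with $K_c^+$ and $V>c$.
\item $K_c^-\cap K_d^+=\emptyset$ for all $c<d$ in $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $V\ge c$ on $\ri K$, then $R=Q$, $H=Q'$ and any $L\in\ri K$ violate \eqref{eq:twojumps} for $-V$. So $\ri K$ meets $\{V<c\}$, and by symmetry it meets $\{V>c\}$. Lemma \ref{lem:hyperplane} for $V$ and $-V$ gives (a) and (b). We take $\ell_c$ and $\ell'_c$ from that lemma, so that on $\ri K$, $\ell_c<0$ implies $V<c$ and $\ell_c'>0$ implies $V>c$.

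For (c) we first prove the following statement for all $c<d$ in $I$.
\begin{equation}\label{eq:fan}
\text{If $Z\in K_c^-\cap K_d^+$ and $V(Z)<c$, the limit of $V$ at $Z$ along $(Z,Q)$ is at least $d$.}
\end{equation}
Otherwise $\sup V<d$ on $[Z,(1-t)Z+tQ]$ for some $t\in(0,1)$. Fix $L\in\ri K$ with $\ell_c(L)<0$. Choose $H\in\ri K$ with $\ell_d'(H)>0$, so close to $Z$ that $\ell_c((1-t)H+tL)<0$. In Lemma \ref{lem:test} with $R=Z$ and $S=Q$, we then have $\sup_TV<d$, while $V>d$ on $\{Q\}\cup(Z,H]$. This contradiction proves \eqref{eq:fan}.

Now suppose that $Z\in K_c^-\cap K_d^+$. This remains true if $[c,d]$ is shrunk, so we may assume $V(Z)\notin[c,d]$. By symmetry let $V(Z)<c$. Choose $c<c'<d'<d$.

If $V\ge c'$ on $(Z,Q]$, then $R=Z$, $H=Q$, $L=Q'$ violate \eqref{eq:twojumps}. So $V(Z')<c'$ for some $Z'\in(Z,Q)$. By \eqref{eq:fan} there is $Y\in(Z,Z')$ with $V(Y)>d'$. Hence $V$ is non-increasing on $(Z,Q)$.

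The points $Y$ and $Z'$ generate the same face of $K$, so (b) gives $Z'\in K_{c'}^-$ and $Y\in K_{d'}^+$. Moreover $\ell_{d'}'(Z)\le0$, because $Z$ is a limit of points of $\ri K$ at which $V<c$. Since $\ell_{d'}'(Y)\ge0$ and $Z'$ lies beyond $Y$, we get $Z'\in K_{d'}^+$. Now \eqref{eq:fan} applies to $Z',c',d'$ and contradicts the fact that $V$ is non-increasing.
\end{proof}

\begin{thm}\label{thm:value}
For an arbitrary function $V:A\to\R$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $V$ has a value in every matrix game.
\item $V$ has a value in every $2\times2$ game.
\item For every polytope $K\subseteq A$ and all real $a<b$, one of the following holds, with all sets taken inside $K$.
\begin{enumerate}
\item[($\alpha$)] There is a set $D$ with $\{V\le a\}\subseteq D\subseteq\{V<b\}$ such that $D$ or $K\setminus D$ is standard in $K$.
\item[($\beta$)] There are unions of faces $E\subseteq\{V<b\}$ and $E'\subseteq\{V>a\}$ of $K$, and real affine functions $\ell,\ell'$ with $\{\ell\le0\}\cap\{\ell'\ge0\}=\emptyset$, such that
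\[
\{V\le a\}\subseteq E\cup\{\ell\le0\},\qquad\{V\ge b\}\subseteq E'\cup\{\ell'\ge0\}.
\]
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). The levels crossed upwards within $K$ form an open set, and so do those crossed downwards. If one of these sets misses an open subinterval of $(a,b)$, then Lemma \ref{lem:onesided}, applied on $K$ to $V$ or $-V$, gives ($\alpha$).

Otherwise both sets are dense in $(a,b)$, so they meet there. Then Lemma \ref{lem:twosided} applies to some $I\subseteq(a,b)$. Choose $c<d$ in $I$, and put $\ell=\ell_c$ and $\ell'=\ell_d'$. Let $E$ and $E'$ be the unions of the faces contained in $\{V<c\}$ and $\{V>d\}$. This gives ($\beta$).

(iii)$\Rightarrow$(i). Let $K$ be the convex hull of the entries of $G$. It suffices to show, for all $a<b$, that player 1 forces $\{V>a\}$ or player 2 forces $\{V<b\}$. In case ($\alpha$) this follows from Theorem \ref{thm:determined}.

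In case ($\beta$) we may assume that player 2 cannot force $E$ and player 1 cannot force $E'$. If the real game $(\ell(G_{ij}))$ has positive value, a fully mixed $x$ forces $\{\ell>0\}$. By Lemma \ref{lem:mixed} it avoids $E$, so it forces $\{V>a\}$. Otherwise player 2 forces $\{\ell\le0\}\subseteq\{\ell'<0\}$. The latter set is open, so he can force it with a fully mixed strategy. This strategy avoids $E'$ and hence forces $\{V<b\}$.
\end{proof}

\section{Games Ordered by Risk Measures}\label{sec:risk}

For the functionals used in risk management, the classification becomes an explicit list. Let $\Dc$ be the set of compactly supported distributions on $\R$, and let $\leqst$ be the usual stochastic order. We write $P+c$ for the translate of $P$, and $w(P)=\max\supp P$ for its worst possible loss.

\begin{defn}
A \emph{risk measure} is a function $\rho:\Dc\to\R$ that is non-decreasing with respect to $\leqst$ and satisfies $\rho(P+c)=\rho(P)+c$ and $\rho(\delta_0)=0$. Its \emph{mirror image} is the risk measure $P\mapsto-\rho(\check P)$, where $\check P$ is the reflection of $P$ at the origin.

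A \emph{loss function} is a non-decreasing $u:\R\to(-\infty,\infty]$ that is negative somewhere and positive on $(0,\infty)$. Its \emph{shortfall functional} is
\[
\rho_u(P)=\inf\Bigl\{c\in\R\Bigm|\int u(z-c)\,dP(z)\le0\Bigr\}.
\]
\end{defn}

We say that $\rho$ has the saddle-point property if the order that it induces does. Both the value property and the saddle-point property pass to the mirror image.

\begin{thm}\label{thm:risk}
Let $\rho$ be a risk measure on $\Dc$.
\begin{enumerate}
\item It has the value property if and only if $\rho$ or its mirror image equals $\min(w,\rho_u)$ for a loss function $u$.
\item It has the saddle-point property if and only if it is $\max\supp$, or $\min\supp$, or $\rho_u$ for a finite loss function $u$ that is negative on $(-\infty,0)$ and strictly increasing on at least one of $(-\infty,0)$ and $(0,\infty)$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{1, sufficiency.} For $\rho=\min(w,\rho_u)$, the standard set $\{w\le c\}\cup\{P\mid\int u(z-c)\,dP\le0\}$ lies between $\{\rho<c\}$ and $\{\rho\le c\}$. It is determined for every $c$, so the lower and upper values agree.

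\emph{1, necessity.} We first show that upward and downward crossings cannot both occur. Otherwise, after a translation, there are pairs $P,P'$ and $Q,Q'$ crossing a common open interval $I$ upwards and downwards. Apply Lemma \ref{lem:twosided} to any polytope $K\subseteq\Dc$ containing these four points.

Let $d\in I$. The points of $(P,P')$ have $\rho>d$, and their smallest face contains $P$. By part (b) they lie in $K_d^+$, and hence so does $P$. By part (c), $P\notin K_c^-$ for all $c\in I$. By part (b) again, $\rho<c$ on the smallest face of $K$ containing $P$.

Given $\varepsilon>0$, we can choose $K$ so that this face contains the conditional distribution of $P$ on $(w(P)-\varepsilon,\infty)$. Hence $w(P)\le c$. Symmetrically, $Q\notin K_c^+$ and $\min\supp Q\ge c$ for all $c\in I$. Therefore $P\leqst Q$. But for $c<d$ in $I$, $M\in\ri K$ and small $t>0$, the relations $P\notin K_d^-$ and $Q\notin K_c^+$ give
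\[
\rho((1-t)P+tM)\ge d>c\ge\rho((1-t)Q+tM),
\]
contrary to monotonicity.

Passing to the mirror image if necessary, no level is crossed downwards. By Lemma \ref{lem:onesided}, $\{\rho\le0\}=E\cup\{\ell\le0\}$. Put $u(z)=\ell(\delta_z)$, so that $u>0$ on $(0,\infty)$. If a finitely supported $P$ lies in $E$, so do the point masses at its atoms, and hence $w(P)\le0$. Thus for finitely supported $P$,
\begin{equation}\label{eq:accept}
\rho(P)\le0\iff w(P)\le0\ \text{ or }\int u\,dP\le0 .
\end{equation}

If the second alternative always implies the first, replace $u$ by the function that is $-1$ on $(-\infty,0]$ and $\infty$ elsewhere. This preserves \eqref{eq:accept}. Otherwise there are $z_+>0$ and $z_-$ with $u(z_-)<0<u(z_+)<\infty$, and we show that $u$ is non-decreasing. Suppose that $z<z'$ and $u(z)>u(z')$. Choose a strictly positive mixture $P$ of $\delta_{z'},\delta_{z_-},\delta_{z_+}$ with $\int u\,dP=0$. Replacing the component $\delta_{z'}$ by $\delta_z$ gives $\tilde P\leqst P$. Yet $\rho(\tilde P)>0\ge\rho(P)$ by \eqref{eq:accept}, a contradiction.

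So in both cases $u$ is a loss function, and \eqref{eq:accept} gives $\rho=\min(w,\rho_u)$ on finitely supported distributions. For every $P\in\Dc$ and $\varepsilon>0$ there is a finitely supported $P_\varepsilon$ with $P_\varepsilon\leqst P\leqst P_\varepsilon+\varepsilon$. Both functionals are monotone and translation-equivariant, so they agree on $\Dc$.

\emph{2, sufficiency.} The lower sets of $w$ are extreme, and $w$ takes finitely many values on each segment. So Theorem \ref{thm:saddle} covers $w$, and hence also its mirror image $\min\supp$.

Let $u$ be as in the statement, and put $g_P(c)=\int u(z-c)\,dP$. This non-increasing function has at most one zero. Indeed, two zeros $c<c'$ imply $u(z-c)=u(z-c')$ for $P$-almost all $z$. If $u$ is strictly increasing on $(0,\infty)$, then $z\le c$ almost surely, and so $g_P(c')<0$. If it is strictly increasing on $(-\infty,0)$, then $z\ge c'$ almost surely, and so $g_P(c)>0$.

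Hence $g_P$ is positive to the left of $\rho_u(P)$ and negative to the right. As $g_P(c)$ is real and affine in $P$, it follows that $\rho_u$ is continuous on polytopes. Since $\rho_u\le w$, part 1 gives a value, and compactness gives a saddle point. The description by the sign change also shows that the mirror image of $\rho_u$ comes from $z\mapsto-u(-z)$. So the list in part 2 is closed under mirror images.

\emph{2, necessity.} By part 1 and the last remark, we may assume that $\rho=\min(w,\rho_u)$ and $\rho\ne w$. Then there are $z_-\le0<z_+$ with $u(z_-)<0$ and $u(z_+)<\infty$.

Choose $P$ with a positive density on $[z_--1,z_+/2]$, and no mass elsewhere, such that $\int u\,dP=0$. Then $g_P(c)>0$ for $c<0$ close to $0$, so $\rho(P)=0$. Let $N$ be uniform on $[z_--1,z_-]$. For $R\in(P,N]$ we have $g_R(0)<0$, and $g_R$ is continuous at $0$ by dominated convergence. Hence $\rho(R)<0$. Thus $P$ is a jump point of $\{\rho\ge0\}$.

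By Theorems \ref{thm:saddle} and \ref{thm:determined}, the set $\{\rho<0\}$ has no jump points. So every segment issuing from it has an initial piece in it. For $z<0<z'$ and small $t>0$, we therefore have $\rho((1-t)\delta_z+t\delta_{z'})<0$, and hence $(1-t)u(z)+tu(z')\le0$. This shows that $u$ is finite everywhere and negative on $(-\infty,0)$. In particular $\rho=\rho_u$.

Finally, suppose that $u$ is constant near some $z<0$ and also near some $z'>0$. The mixture $M$ of $\delta_z$ and $\delta_{z'}$ with $\int u\,dM=0$ then has $\rho(M)<0$, whereas $\rho\ge0$ on $(M,\delta_{z'}]$. So $M$ is a jump point of $\{\rho<0\}$, a contradiction.
\end{proof}

\begin{ex}
The mean ($u(z)=z$), the entropic risk measure ($u(z)=e^z-1$) and the expectiles ($u$ linear with positive slope on each half-line) have the saddle-point property.

Value-at-risk, the lower $\tau$-quantile for $0<\tau<1$, is $\rho_u$ with $u=\tau-1$ on $(-\infty,0]$ and $u=\tau$ elsewhere. So it has the value property. It is discontinuous on segments and differs from $\max\supp$ and $\min\supp$, so it is not on the list in part 2. For the median, a game without a saddle point is
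\[
\begin{pmatrix}\frac12\delta_0+\frac12\delta_2&\mathrm{Unif}[0,2]\\[2pt]\mathrm{Unif}[0,2]&\delta_0\end{pmatrix}.
\]
Here player 1 cannot force a median of at least $1$, and player 2 cannot force a median below $1$.

Expected shortfall at level $\frac12$ does not even have the value property. On the segment from $\delta_1$ to $\frac34\delta_0+\frac14\delta_2$ it equals $\min(1+t/2,\,2-t)$, which is excluded by Lemma \ref{lem:monotone}.
\end{ex}

\section{Can the Tail Order Be Repaired?}\label{sec:tail}

Let $A$ be the simplex of distributions $P=(p_1,\dots,p_m)$ on fixed points $1\le v_1<\dots<v_m$. On $A$, the tail order $\leqtail$ compares the probability vectors lexicographically from the right \cite[Section 4.3]{Bur21}. A \emph{coarsening} of it is a preorder $\preccurlyeq$ such that $P\leqtail Q$ implies $P\preccurlyeq Q$. A coarsening may thus turn a strict comparison into indifference, but never reverses one. The \emph{type} of $P$ is the pair $(k,p_k)$ with $v_k=w(P)$.

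\begin{thm}\label{thm:tail}
A coarsening $\preccurlyeq$ of the tail order on $A$ has the saddle-point property if and only if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item It is indifferent between distributions of the same type.
\item For $1<k<m$ and $0<\theta\le1$, there is $\theta'\in(0,\theta)$ such that it is indifferent between the types $(k,\theta')$ and $(k,\theta)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $C(k,\theta)$ be the set of all $P$ with $w(P)\le v_k$ and $p_k\le\theta$. Define $C^\circ(k,\theta)$ in the same way with $p_k<\theta$. Let $D\ne\emptyset,A$ be a lower set of $\preccurlyeq$, and hence of $\leqtail$. Put $v_k=\max_Dw$ and $\theta=\sup_Dp_k$. Then
\begin{equation}\label{eq:sandwich}
C^\circ(k,\theta)\subseteq D\subseteq C(k,\theta).
\end{equation}
If (a) holds, then (b) says precisely that no $C^\circ(k,\theta)$ with $1<k<m$ and $0<\theta\le1$ is a lower set of $\preccurlyeq$.

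Assume the saddle-point property. Standard subsets of a simplex are closed, so $D$ is closed or open in $A$ by Theorem \ref{thm:saddle}. If it is closed, \eqref{eq:sandwich} gives $D=C(k,\theta)$. If it is open, then $k=m$ and $D=C^\circ(m,\theta)$. Membership in these sets depends only on the type, which proves (a). For $1<k<m$, the set $C^\circ(k,\theta)$ is neither open nor closed, which proves (b).

Conversely, (a), (b) and \eqref{eq:sandwich} show that $D$ is $C(k,\theta)$ or $C^\circ(m,\theta)$. The first set is standard, with $\ell=p_k-\theta$ on the face $\{w\le v_k\}$ and $\ell=\infty$ elsewhere. The second has the standard complement $\{\theta-p_m\le0\}$. Finally, $\preccurlyeq$ is total, and the endpoints of a segment provide a greatest and a least element, because this is so for $\leqtail$. Theorem \ref{thm:saddle} applies.
\end{proof}

For example, comparing $w(P)$ first and then its probability rounded up to whole percentage points guarantees saddle points. If $m\ge3$, neither the exact probability nor the probability rounded down does. The positive half extends to all compactly supported distributions and to other second criteria.

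\begin{cor}\label{cor:rounded}
Let $\eta>0$. For each $v\in\R$ let $\ell_v$ be a real affine function on $\{P\in\Dc\mid w(P)\le v\}$, such as the mean or $P([v-1,v])$. Order $\Dc$ by the pairs
\[
\bigl(w(P),\ \lceil\ell_{w(P)}(P)/\eta\rceil\bigr),
\]
lexicographically from the left. This order has the saddle-point property.
\end{cor}
\begin{proof}
Apart from $\emptyset$ and $\Dc$, the lower sets are $\{w<v\}$, $\{w\le v\}$ and $\{w<v\}\cup\{w\le v,\ \ell_v\le j\eta\}$ with $j\in\mathbb{Z}$. All of them are standard. Each segment meets finitely many indifference classes, so Theorem \ref{thm:saddle} applies.
\end{proof}

\begin{rem}
One linear program finds such a saddle point. Let $v=\min_j\max_iw(G_{ij})$, and let $J$ be the set of columns attaining this minimum. Let $\gamma$ be the value of the real game $(\ell_v(G_{ij}))_{j\in J}$. The defender plays optimally in that game. The attacker plays any fully mixed strategy that secures more than $\eta(\lceil\gamma/\eta\rceil-1)$ in it. Each of them then guarantees the pair $(v,\lceil\gamma/\eta\rceil)$.
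\end{rem}

\begin{ex}\label{ex:betweenness}
In Corollary \ref{cor:rounded}, let $\ell_v$ be the mean and $\eta=1$. The resulting order is monotone with respect to $\leqst$ and has the saddle-point property. It assigns the pairs $(2,2)$ and $(3,1)$ to $\delta_2$ and $\frac23\delta_0+\frac13\delta_3$. Their midpoint receives $(3,2)$ and is ranked strictly above both. So weak betweenness is not necessary for saddle points, even for monotone orders. It is not sufficient either, as the tail order on three points shows.
\end{ex}

\section{Conclusion}

Whether an order guarantees saddle points in finite two-player zero-sum games, or a functional guarantees values, is decided by $2\times2$ games. The answer can be read off from half-spaces and faces of the payoff set. For the original purpose of distribution-valued games, it shows that absolute priority for the worst possible loss is compatible with saddle points, and so is a second, affine criterion that is rounded upwards. On a finite support, the further lexicographic levels of the tail order have to be given up.

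These results do not carry over to games that are not zero-sum. Suppose that a player who minimizes $w$ chooses between $\delta_1$ and $(1-y)\delta_0+y\delta_2$, and puts weight $x$ on the latter. His unique best response is $x=1$ if $y=0$, and $x=0$ if $y>0$. Against an opponent with real payoff $y(2x-1)$ there is no equilibrium, although $w$ has the saddle-point property. We have also not treated infinite strategy sets, where a player may have no fully mixed strategy in the sense needed for Lemma \ref{lem:mixed}.

\end{document}
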